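\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\myspan}[1]{\operatorname{span}\{#1\}}

\title{A Short Proof of the Equivalence Between Time Domain Model Order
Reduction and Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hund and Saak that
their time domain reduction method SYLTDMOR2, which is based on orthogonal
polynomials, is equivalent to moment matching. The setting is theirs: a linear
time-invariant system with one input and one output, zero initial state, a
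non-zero constant input on the expansion interval, and expansion points that
are not eigenvalues of the system. Multiplying the underlying Sylvester
equation by one vector of polynomials shows that the method computes a Hermite
interpolant of the resolvent, and the theorem follows by counting zeros. The
argument is the same for all polynomial families and for simple, multiple and
infinite expansion points. It needs no observability test, Jordan form or
numerical check. Under the same assumptions, it also proves the equivalence
conjectured for the method SYLTDMOR1 once the expansion point zero is removed.
With that point included, the conjecture is false.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a linear time-invariant (LTI) system with one input and one output,
\begin{equation}\label{eq:LTI}
  E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(t_0)=0,
\end{equation}
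where $E,A\in\R^{n\times n}$ and $B,C^T\in\R^{n}$. Its transfer function is
$G(s)=C(sE-A)^{-1}B$. Model order reduction (MOR) by one-sided projection
selects a low-dimensional subspace, takes a matrix $Q$ whose columns are an
orthonormal basis of it, and replaces \eqref{eq:LTI} by the reduced order model
(ROM) with
\begin{equation}\label{eq:ROM}
  E_r=Q^TEQ,\qquad A_r=Q^TAQ,\qquad B_r=Q^TB,\qquad C_r=CQ
\end{equation}
and transfer function $G_r$. A different basis only changes the state
coordinates of the ROM. Two methods are therefore \emph{equivalent} if they
select the same subspace.

Moment matching selects a rational Krylov subspace. The time domain approach of
Jiang and Chen~\cite{JC12} expands the state in orthogonal polynomials and
selects the span of the coefficients. For Laguerre expansions, a link between
the two ideas was established by Eid, Salimbahrami and
Lohmann~\cite{ESL07,Eid09}. Hund and Saak~\cite{HS18} wrote the approach of
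\cite{JC12} as a Sylvester equation (SYLTDMOR1) and introduced a variant
without the constant polynomial (SYLTDMOR2). Their main result
\cite[Theorem~4.4]{HS18} is that SYLTDMOR2 is equivalent to moment matching for
the Hermite, Laguerre, Legendre and Chebyshev polynomials, and for those Jacobi
polynomials that lead to distinct expansion points.

Their proof rests on the duality between Sylvester equations and rational
Krylov subspaces (see, e.g., \cite{GVV04,Wolf14}). To apply it, they compute
three observability matrices. They also need the Legendre and Chebyshev
expansion points to be distinct, which they check numerically for reduced
orders up to $1000$. One can shorten this route by proving observability for
all families at once and using a more general duality theorem. The work then
lies in that theorem: one passes to the Jordan form, normalizes the right-hand
side using observability, and argues by induction along each Jordan chain,
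separately for finite and infinite points. Bertram and Fa{\ss}bender
\cite[Lemmas~2.1 and~2.2]{BF20} carry this out for Runge--Kutta based reduction.

We replace all of these steps by the single identity~\eqref{eq:key}. It yields
the unique solvability of the Sylvester equation, the equality of the subspaces
and the matching of the moments. We keep the two standing assumptions of
\cite{HS18}: the input is a non-zero constant on the expansion interval, and no
expansion point is an eigenvalue of the system. The expansion points need not
be distinct.

The ingredients are classical. The polynomial vector we use is that of Hyman's
method for Hessenberg determinants (see, e.g., \cite[Chapter~7]{Wil65}).
Polynomial solution formulas for Sylvester equations appear in \cite{dSB81}
and, for a Hessenberg coefficient, in \cite{DS91}. Hessenberg matrices are
related to Hermite interpolation in \cite{Saad92} and to rational Krylov
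subspaces in \cite{BG15}, and Sylvester equations are related to polynomial
interpolation in \cite{Bol21}. Our contribution is the direct argument, which
invokes none of these results.

Section~\ref{sec:time} recalls SYLTDMOR2. Section~\ref{sec:mm} contains the
proof, followed by its consequence for the conjecture of \cite{HS18} on
SYLTDMOR1. Section~\ref{sec:examples} describes the expansion points of the
individual families, and Section~\ref{sec:conclusion} concludes.

\section{Time Domain MOR and its Sylvester Equation (SYLTDMOR2)}\label{sec:time}

Let $g_0,g_1,\dots$ be real polynomials with $\deg g_i=i$ that satisfy a
differential recurrence
\begin{equation}\label{eq:rec}
  g_i=\alpha_i\dot g_{i+1}+\beta_i\dot g_i+\gamma_i\dot g_{i-1},\qquad i\ge1.
\end{equation}
The Hermite, Laguerre, Legendre and Jacobi polynomials and the Chebyshev
polynomials of both kinds are of this type; their coefficients are listed in
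\cite[Table~1]{HS18}. Since $\dot g_0=0$, the coefficient $\gamma_1$ plays no
role.

SYLTDMOR2 inserts $x\approx\sum_{i=1}^r v_ig_i$ and
$u\approx\sum_{i=1}^r w_i\dot g_i$ into the state equation, applies
\eqref{eq:rec}, and equates the coefficients of $\dot g_1,\dots,\dot g_r$. With
$V=[v_1,\dots,v_r]\in\R^{n\times r}$ and $w=[w_1,\dots,w_r]^T$, the result is
\begin{equation}\label{eq:sylv2}
  EV-AVS_r=Bw^T,\qquad
  S_r=\begin{bmatrix}
    \beta_1 &\alpha_1&        &            \\
    \gamma_2&\beta_2 &\ddots  &            \\
            &\ddots  &\ddots  &\alpha_{r-1}\\
            &        &\gamma_r&\beta_r
  \end{bmatrix}.
\end{equation}
The method then projects onto $\myspan{V}$. In the notation of \cite{HS18},
$V=\hat V$ and $S_r=-\hat E$.

The hypothesis of a \emph{piecewise constant input} is defined in
\cite[Remark~4.3]{HS18} to mean that the expansion is computed for $u=1$ or, up
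to scaling, any other non-zero constant. We use the term in the same sense. As
$\dot g_1$ is a non-zero constant, $w$ is then a non-zero multiple of the first
unit vector $e_1$. Scaling $V$ does not change its span, so we take $w=e_1$.
Arbitrary weights are treated in Remark~\ref{rem:input}.

\section{Moment Matching and its Relation to the Time Domain Methods}\label{sec:mm}

\subsection{Moment Matching}\label{sec:krylov}

Write $\K_m(M,b)=\myspan{b,Mb,\dots,M^{m-1}b}$, with spans taken over $\C$.
Given expansion points $s_k\in\C\cup\{\infty\}$ with multiplicities $m_k$,
one-sided moment matching projects onto
\begin{equation}\label{eq:K}
  \K=\sum_k\K^{(k)},\qquad
  \K^{(k)}=\begin{cases}
    \K_{m_k}\bigl((A-s_kE)^{-1}E,\,(A-s_kE)^{-1}B\bigr), & s_k\ne\infty,\\[2pt]
    \K_{m_k}\bigl(E^{-1}A,\,E^{-1}B\bigr), & s_k=\infty.
  \end{cases}
\end{equation}
We call the points \emph{admissible} if these inverses exist, i.e., if no $s_k$
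is an eigenvalue of the pencil $(A,E)$. The moments at a finite point are the
Taylor coefficients of $G$ there. The moments at $\infty$ are the Markov
parameters $C(E^{-1}A)^jE^{-1}B$, $j\ge0$.

For non-zero expansion points, the variable $z=1/s$ merges the two cases of
\eqref{eq:K}. Put $z_k=1/s_k$, with $1/\infty=0$, and
\[
  F(z)=(E-zA)^{-1}B,\qquad\text{so that}\qquad G(1/z)=z\,CF(z).
\]
Admissibility means that each $R_k=(E-z_kA)^{-1}$ exists. Near $z_k$, the
Neumann series gives
\[
  F(z)=\sum_{j\ge0}(R_kA)^jR_kB\,(z-z_k)^j ,
\]
and hence
\begin{equation}\label{eq:taylor}
  \text{the first $m_k$ Taylor coefficients of $F$ at $z_k$ span $\K^{(k)}$.}
\end{equation}
For $z_k=0$ this is the definition. For $z_k\ne0$ we have
$R_kA=s_k(R_kE-I_n)$ and $R_k=-s_k(A-s_kE)^{-1}$, and shifts and non-zero
scalings do not change a Krylov subspace.

\subsection{Sylvester Equations and Hermite Interpolation}\label{sec:proof}

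Let $S\in\R^{r\times r}$ be an unreduced lower Hessenberg matrix, i.e.,
$S_{ij}=0$ for $j>i+1$ and $S_{i,i+1}\ne0$ for $i<r$. Write
\[
  \chi(z)=\det(zI_r-S)=\prod_k(z-z_k)^{m_k}
\]
with distinct $z_k$, and assume that the points $s_k=1/z_k$ are admissible. Let
$V$ be any solution of
\begin{equation}\label{eq:sylv}
  EV-AVS=Be_1^T .
\end{equation}

\paragraph{The polynomial vector.}
Set $p_1=1$ and solve the first $r-1$ rows of $(zI_r-S)p=0$ successively for
$p_2,\dots,p_r$. Each step raises the degree by one, so $\deg p_i=i-1$. The
vector $p=[p_1,\dots,p_r]^T$ satisfies
\begin{equation}\label{eq:p}
  (zI_r-S)\,p(z)=q(z)\,e_r
\end{equation}
for some polynomial $q$. Deleting the first column and the last row of $zI_r-S$
leaves a triangular matrix with diagonal entries $-S_{i,i+1}$. Cramer's rule
for $p_1=1$ therefore gives $\chi=S_{12}\cdots S_{r-1,r}\,q$, so $q$ is a
non-zero constant multiple of $\chi$.

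\paragraph{The identity.}
Multiply \eqref{eq:sylv} from the right by $p(z)$. By \eqref{eq:p},
this gives $(E-zA)Vp(z)+q(z)AVe_r=B$, that is,
\begin{equation}\label{eq:key}
  \boxed{\,F(z)-Vp(z)=q(z)\,(E-zA)^{-1}AVe_r\,.}
\end{equation}
The right-hand side vanishes at $z_k$ to order at least $m_k$. Thus $Vp$, a
polynomial of degree less than $r$, has the same first $m_k$ Taylor
coefficients as $F$ at each $z_k$. It is the Hermite interpolant of $F$.

\paragraph{The subspace.}
For every row vector $\ell\in\C^{1\times n}$,
\[
  \ell V=0
  \iff \ell Vp\equiv0
  \iff \chi\text{ divides }\ell Vp
  \iff \ell\,\K=\{0\}.
\]
The first equivalence holds because $p_1,\dots,p_r$ are linearly independent,
the second because $\deg \ell Vp<r=\deg\chi$, and the third by the
interpolation property and \eqref{eq:taylor}. Hence $\myspan{V}=\K$. Applied
with $B=0$, this shows that the homogeneous equation has only the solution
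$V=0$. Being a square linear system, \eqref{eq:sylv} has exactly one solution.

\medskip
We have shown the following.

\begin{theorem}[Interpolation property]\label{thm:interp}
Let $S\in\R^{r\times r}$ be unreduced lower Hessenberg. Take the reciprocals of
its eigenvalues, with their algebraic multiplicities, as expansion points, and
assume that they are admissible. Then \eqref{eq:sylv} has a unique solution
$V$, the polynomial $Vp$ is the Hermite interpolant of $F$ at the eigenvalues of
$S$, and $\myspan{V}=\K$.
\end{theorem}

\subsection{Equivalence of SYLTDMOR2 and Moment Matching}\label{sec:equiv}

The left-hand side of \eqref{eq:rec} has degree $i$, and on the right only
$\dot g_{i+1}$ has that degree. Hence $\alpha_i\ne0$, and
Theorem~\ref{thm:interp} applies to $S=S_r$. Since
$\det(I_r+s\hat E)=\prod_k(1-sz_k)^{m_k}$, the points $s_k=1/z_k$ are the
eigenvalues of the pencil $(-I_r,\hat E)$. This proves the equivalence.

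The matching of the moments can be read off from the same identity. Write
$V=QT$ with $Q$ as in \eqref{eq:ROM}. Multiplying \eqref{eq:sylv} by $Q^T$ gives
$E_rT-A_rTS=B_re_1^T$, so \eqref{eq:key} also holds for $T$ and
$F_r(z)=(E_r-zA_r)^{-1}B_r$ near every $z_k$ at which $E_r-z_kA_r$ is
invertible. At such a point, $CF$ and $C_rF_r$ share their first $m_k$ Taylor
coefficients with one and the same polynomial $CVp=C_rTp$. Because
$G(1/z)=zCF(z)$ and $G_r(1/z)=zC_rF_r(z)$, the first $m_k$ moments at $s_k$
agree.

Altogether, we obtain \cite[Theorem~4.4]{HS18} for every reduced order and
without its restriction on the Jacobi parameters.

\begin{theorem}[Equivalence of SYLTDMOR2 and moment matching]\label{thm:main}
Consider \eqref{eq:LTI} with piecewise constant input in the sense of
Section~\ref{sec:time}, and let $r\ge1$. Choose the Hermite, Laguerre or
Legendre polynomials, the Chebyshev polynomials of either kind, the Jacobi
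polynomials with any parameters $a,b>-1$, or any other sequence with
$\deg g_i=i$ satisfying \eqref{eq:rec}. Let $s_k\in\C\cup\{\infty\}$ be the
eigenvalues of $(-I_r,\hat E)$, with algebraic multiplicities $m_k$, and assume
that none of them is an eigenvalue of $(A,E)$.

Then \eqref{eq:sylv2} has a unique solution $V$, and $\myspan{V}=\K$. Thus
SYLTDMOR2 is equivalent to moment matching at the points $s_k$ with
multiplicities $m_k$. At each $s_k$ that is not an eigenvalue of $(A_r,E_r)$,
the first $m_k$ moments of $G$ and $G_r$ coincide.
\end{theorem}

\begin{remark}
Admissibility is also assumed in \cite[Theorems~4.1 and~4.2]{HS18}, and without
it neither method is well defined. The inverses in \eqref{eq:K} then fail to
exist. Moreover, non-zero vectors with $(E-z_kA)\xi=0$ and
$\eta^TS_r=z_k\eta^T$ give a solution $\xi\eta^T$ of the homogeneous equation,
so the linear system \eqref{eq:sylv2} is singular.
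\end{remark}

\begin{remark}\label{rem:input}
For arbitrary weights $w$, e.g., those of an input with jumps inside the
expansion interval, \eqref{eq:key} holds with $F$ replaced by $\omega F$, where
$\omega=w^Tp$. If $\omega(z_k)\ne0$ for all $k$, then $\omega\,\ell F$ and
$\ell F$ vanish to the same order at each $z_k$, and Theorem~\ref{thm:main}
follows as before. If $\omega(z_k)=0$ for some $k$, then $Vp(z_k)=0$ and $V$
has rank less than $r$. When $\dim\K=r$, the equivalence therefore holds if and
only if $\omega$ and $\chi$ have no common zero.
\end{remark}

\subsection{Consequences for SYLTDMOR1}\label{sec:syl1}

The theorem above is now proved, and we turn to \cite[Conjecture~4.5]{HS18}.
SYLTDMOR1 expands the state in $g_0,\dots,g_{r-1}$, with $r\ge2$, and imposes
the initial condition. For zero initial state and constant input, it projects
onto the span of $\tilde V=[v_0,V]$, where $V=[v_1,\dots,v_{r-1}]$ and
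\begin{equation}\label{eq:sylv1}
  A\tilde V\tilde E+E\tilde V\tilde A=B\,[\,0,\ e_1^T\,],\qquad
  \tilde A=\begin{bmatrix}0&0\\0&I_{r-1}\end{bmatrix},\qquad
  \tilde E=\begin{bmatrix}g_0&-(g_0/\dot g_1)\,e_1^T\\ h&-S_{r-1}\end{bmatrix},
\end{equation}
with $h=[g_1(t_0),\dots,g_{r-1}(t_0)]^T$. The conjecture asserts, for certain
families and orders, that this is moment matching at the eigenvalues of
$(-\tilde A,\tilde E)$.

The matrix $S=S_{r-1}-he_1^T/\dot g_1$ differs from $S_{r-1}$ only in its first
column, so it is unreduced lower Hessenberg. Taking a Schur complement gives
\[
  \det(\tilde A+s\tilde E)=g_0\,s\,\det(I_{r-1}-sS).
\]
The eigenvalues of $(-\tilde A,\tilde E)$ are thus the simple eigenvalue $0$
and the reciprocals of the eigenvalues of $S$. If they are admissible, then $A$
is invertible, and the first column of \eqref{eq:sylv1} says that
$g_0v_0=-Vh$. In particular, $\myspan{\tilde V}=\myspan{V}$. After substituting
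for $v_0$, the other columns read $EV-AVS=Be_1^T$, and Theorem~\ref{thm:interp}
applies.

\begin{corollary}[Equivalence of SYLTDMOR1 and moment matching]\label{cor:syl1}
Let the input and the polynomials be as in Theorem~\ref{thm:main}, let $r\ge2$,
and assume that no eigenvalue of $(-\tilde A,\tilde E)$ is an eigenvalue of
$(A,E)$. Then SYLTDMOR1 with zero initial state is equivalent to moment
matching at the $r-1$ non-zero eigenvalues of $(-\tilde A,\tilde E)$, counted
with multiplicity and including $\infty$ if it occurs.
\end{corollary}

The eigenvalue $0$ does have to be left out. For the Laguerre polynomials with
$r=2$ and $t_0=0$, we have $g_1=1-t$, $\beta_1=1$ and $S=[\,2\,]$, so the
eigenvalues are $0$ and $1/2$. Take $E=I_2$, $A=\operatorname{diag}(-1,-2)$ and
$B=[1,1]^T$. Then SYLTDMOR1 selects the line through $(A-\frac12E)^{-1}B$,
whereas moment matching at both eigenvalues selects the whole plane.

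\section{Examples}\label{sec:examples}

The proof did not require locating the expansion points, but this is easy for
five of the families.

\paragraph{Hermite and Laguerre polynomials.}
In both cases $\gamma_i=0$, so $S_r$ is triangular. Its diagonal entries are
$\beta_i=0$ for Hermite and $\beta_i=1$ for Laguerre. The only expansion point
is $\infty$ or $1$, respectively, and $Vp$ is a Taylor polynomial of $F$.

\paragraph{Legendre and Chebyshev polynomials.}
Here $\beta_i=0$ and $\alpha_i>0>\gamma_{i+1}$. If $D$ is diagonal with
$D_{11}=1$ and $D_{i+1,i+1}=D_{ii}\sqrt{-\gamma_{i+1}/\alpha_i}$, then
$D^{-1}S_rD$ is real and skew-symmetric. So $S_r$ is diagonalizable, with
eigenvalues on the imaginary axis. Forward substitution shows that every
eigenvector for $z_k$ is a multiple of $p(z_k)$, so all eigenvalues are simple.
The expansion points are therefore distinct for every $r$, as was observed
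numerically in \cite{HS18} for $r\le1000$, and each is purely imaginary
or~$\infty$.

\medskip
For these five families, the admissibility assumption of
Theorem~\ref{thm:main} consequently holds for every asymptotically stable
system with invertible $E$.

\section{Concluding Remarks}\label{sec:conclusion}

For a constant input and admissible expansion points, the vectors computed by
SYLTDMOR2 are the coefficients, in the basis $p_1,\dots,p_r$, of a Hermite
interpolant of $(E-zA)^{-1}B$. The Krylov vectors are the data of this
interpolation problem, and so the two sets span the same subspace. The only
property of the orthogonal polynomials that enters, besides the recurrence
itself, is $\alpha_i\ne0$, which is forced by their degrees.

\end{document}
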